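\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Short Proof of the Error Bounds for Causal Network Estimation with Multiscale Confounding and Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population-scale single-cell studies observe gene expression through noisy cells, with hidden factors acting on both cells and subjects. Park and Li (2026) estimate a gene network and its effects on an outcome from such data, and their main result is that the estimators satisfy error bounds of Lasso type. We give a short, self-contained proof. One perturbation lemma serves both scales, the cell-level variance estimates need only be accurate on average, and no restricted eigenvalue is established for any sample matrix. The probabilistic inputs are a standard net bound and the scalar Bernstein inequality. The proof requires no sparsity scaling and no growth rate for the number of cells, and it gives one numerical tuning constant for all confidence levels.
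\end{abstract}

\noindent{\it Keywords: CoCoLasso, Errors in variables, Restricted eigenvalue, Structural equation models, Surrogate variable analysis.}

\section{Introduction}

Single-cell sequencing of a patient cohort yields many noisy cells and one clinical outcome for each subject. When perturbation experiments supply the ancestors of each gene, the regulatory network and its effects on the outcome can be estimated by sparse regressions across subjects. Two sources of bias must be removed first: hidden factors, and the technical error that survives averaging over cells. Park and Li (2026) treat the former by surrogate variable analysis (SVA) at the subject and cell scales, and the latter by an errors-in-variables (EIV) correction. Their main result, Theorem~4 with its companion Theorem~5 for the outcome, bounds the $\ell_1$ and $\ell_2$ errors of the resulting estimators.

The difficulty is that, with $N$ subjects, the estimators involve $N+1$ singular value decompositions, all computed from the data used in the regressions. The route laid out by Park and Li is to recover each factor space, estimate the technical variances from the residuals, and follow the CoCoLasso approach of Datta and Zou (2017), whose analysis transfers a restricted eigenvalue to the corrected Gram matrix. For $p$ genes, sparsity $s_{\max}$ and at least $n_{\min}$ cells per subject, they assume sub-Gaussian factors and
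\begin{equation}\label{eq:old}
s_{\max}^2\log p/N\to0,\qquad \log(Np)=o(n_{\min}\wedge p),\qquad n_{\min}\gtrsim(N/\log p)^{1/3}.
\end{equation}
Their detailed proofs are in a supplement that we have not seen. Our comparisons therefore refer to their main text and to the published proof of Datta and Zou.

In this paper we show that three steps can be left out. First, the $N$ cell-level factor spaces need not be recovered simultaneously. The variance estimates enter only through an average over subjects, so it is enough to bound the bias and the sub-exponential norm of each. Second, no concentration inequality is needed for the factors, because their leakage into the residuals is governed by the loadings, which are not random. Third, the restricted eigenvalue need not be transferred. The inequality that places the estimation error $h$ in the usual cone also gives $\|h\|_1\le4\|\beta\|_1$, and the penalty then absorbs the error in the Gram matrix.

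The argument draws on several lines of work. The corrected Gram matrix follows Loh and Wainwright (2012), and its projection and inequality \eqref{eq:proj} are due to Datta and Zou (2017). The cone argument is standard (Bickel et al., 2009). Rosenbaum and Tsybakov (2013) absorb matrix error through an a priori $\ell_1$ bound for a selector of Dantzig type, and Loh and Wainwright (2015) do so through a side constraint; we apply this idea to the unconstrained CoCoLasso. Our subspace bound is a well-known elementary variant of that of Wedin (1972), and penalized regression on principal-component residuals is studied by Fan et al.\ (2020). That the Lasso penalty need not depend on the confidence level was shown by Massart and Meynet (2011) and Bellec et al.\ (2018). We obtain what is needed here by projecting the noise onto a few columns, as in Dalalyan et al.\ (2017), and choosing the columns by forward selection. The comparison of square roots of quadratic forms in our last step also appears in Zhao (2026).

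The result is a single proof of both theorems, with their stated order of quantifiers. It replaces \eqref{eq:old} by $\log p/N\to0$ and $n_{\min}\to\infty$, and sub-Gaussian factors by factors with bounded second moments. It also bounds each regression in terms of its own sparsity and penalty.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:sva} treats the SVA steps, and Section~\ref{sec:eiv} states the error bounds. Section~\ref{sec:disc} discusses variants and limitations. All proofs are in the Supplementary Materials that follow it.

\subsection{Notation and Preliminaries}

Write $[p]=\{1,\dots,p\}$, where $p\ge2$, and
\[
\eta=\sqrt{\log p/N}.
\]
For a matrix $A$, $\|A\|_2$ is the spectral norm, $\|A\|_{\max}$ the largest absolute entry, $\sigma_d(A)$ the $d$th singular value, $A^+$ the pseudoinverse, and $P_A$ the orthogonal projection onto its column space $\mathrm{col}(A)$. The matrix $\mathrm{SVD}_d(A)$ holds $d$ leading left singular vectors, with ties broken by a fixed measurable rule. We use Weyl's inequality $|\sigma_d(A)-\sigma_d(A')|\le\|A-A'\|_2$. Orthogonal projections satisfy $\|P-P'\|_2\le1$, and $\|P-P'\|_2=\|(I-P')P\|_2$ if their ranks agree (Golub and Van Loan, 2013, Section~2.5).

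The norms $\psi_2$ and $\psi_1$ are those of Vershynin (2018). In particular, $\E X^2\le\|X\|_{\psi_2}^2$ and $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. The $\psi_2$ norm of a random vector is the supremum over its unit linear functionals. We need two textbook inequalities, in which $C_0$ is a numerical constant.

If $W$ has $d'$ columns and independent centered rows of $\psi_2$ norm at most $\sigma$, and $P$ is a fixed orthogonal projection of rank at most $d$, then
\begin{equation}\label{eq:net}
\Pr\big\{\|PW\|_2>C_0\sigma(\sqrt d+\sqrt{d'}+\sqrt\gamma)\big\}\le2e^{-\gamma},\qquad\gamma\ge0.
\end{equation}
This is Hoeffding's inequality for $u^\top Wv$, summed over $1/4$-nets of sizes at most $9^d$ and $9^{d'}$ (Vershynin, 2018, proof of Theorem~4.4.5). It implies that $\|PW\|_2$ has $\psi_2$ norm at most a numerical multiple of $\sigma(\sqrt d+\sqrt{d'})$.

If $Y_1,\dots,Y_N$ are independent and $\|Y_i\|_{\psi_1}\le b$, Bernstein's inequality (Vershynin, 2018, Theorem~2.8.1) gives
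\begin{equation}\label{eq:bern}
\Pr\Big\{\Big|\frac1N\sum_{i=1}^N(Y_i-\E Y_i)\Big|>C_0b\sqrt{\gamma/N}\Big\}\le2e^{-\gamma},\qquad0\le\gamma\le N.
\end{equation}

\section{Problem formulation}\label{sec:model}

\subsection{Measurement model and causal model}

We work in the model of Park and Li (2026). Subject $i\in[N]$ contributes an outcome $y_i$ and an $n_i\times p$ expression matrix $X^{(i)}$, and $n_{\min}=\min_in_i$. The latent expression levels form an $N\times p$ matrix $M$ with rows $m_i^\top$, and
\begin{align*}
X^{(i)}&=\mathbf 1m_i^\top+V_i\Theta+F_iA^\top+\Delta_i,\\
M&=\mathbf 1\mu^\top+Z\Gamma+U\Lambda+MB+E,\\
y&=\mathbf 1\mu_y+M\beta_m+Z\beta_z+U\beta_u+\eps_y.
\end{align*}
The covariates $V_i$ and $Z$ are observed. The factors $F_i$ and $U$, with rows $f_{ic}\in\R^r$ and $u_i\in\R^m$, are hidden. The errors are $\Delta_i=(\delta_{ijc})$, $E=(\eps_{ij})$ and $\eps_y=(\eps_{yi})$, where $j$ indexes genes and $c$ indexes cells. All coefficients and cell counts are nonrandom, and the numbers of covariates and factors are fixed as $N\to\infty$.

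The matrix $B$ holds the edge weights of a directed acyclic graph (DAG) whose ancestor sets $anc(j)$ are known. The targets are $\beta_j=(B_{kj})_{k\in anc(j)}$ for $j\in[p]$, and $\beta_m$. A gene without ancestors has nothing to estimate and is skipped whenever we range over regressions.

\subsection{The outcome as an additional node}

Let $\bar X,\bar V,\bar F,\bar\Delta$ have the within-subject means as rows, and put
\[
O=[\mathbf 1,Z,\bar V],\qquad U_{aug}=[U,\bar F],\qquad T=E(I-B)^{-1},\qquad
\Xi=\begin{pmatrix}\Lambda(I-B)^{-1}\\A^\top\end{pmatrix}.
\]
Denote the $j$th columns of $\bar X,\bar\Delta,T,E,\Xi$ by $\bar x_j,\bar\delta_j,t_j,\eps_j,\xi_j$. We regard the outcome as node $0$, with $anc(0)=[p]$, $\beta_0=\beta_m$, $\eps_0=\eps_y$ and
\[
\bar x_0=y,\qquad\bar\delta_0=0,\qquad t_0=T\beta_m+\eps_y,\qquad
\xi_0=\begin{pmatrix}\Lambda(I-B)^{-1}\beta_m+\beta_u\\0\end{pmatrix}.
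\]
Solving for $M$ and averaging over cells gives, for $0\le j\le p$ and $w_j=t_j+\bar\delta_j$,
\begin{equation}\label{eq:decomp}
\bar x_j\in\mathrm{col}(O)+U_{aug}\xi_j+w_j,\qquad t_j=T_{anc(j)}\beta_j+\eps_j.
\end{equation}
The second equation is a regression with neither confounding nor measurement error, and we shall reduce the problem to it. Set $s_j=\|\beta_j\|_0$ and $\kappa_j=1+s_j\|\beta_j\|_{\max}$, so that $\kappa_j\ge1+\|\beta_j\|_1$.

\section{Surrogate Variable Analysis at Two Scales}\label{sec:sva}

\subsection{Assumptions on errors and factors}

Let $O_i=[\mathbf 1,V_i]$, let $d_c$ be the number of columns of $[O_i,F_i]$, and let $\F$ be the $\sigma$-field generated by all covariates and factors.

\begin{assumption}[Errors]\label{as:err}\leavevmode
\begin{itemize}
\item[(i)] (Independence): The variables $\eps_{ij},\eps_{yi},\delta_{ijc}$ are centered, mutually independent and jointly independent of $\F$. The variance of $\eps_{ij}$ does not depend on $i$, and $\sigma_{ij}^2=\mathrm{Var}(\delta_{ijc})$ does not depend on $c$.
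\item[(ii)] (Tails): The rows of $T$, the rows of each $\Delta_i$ and the entries of $\eps_y$ have $\psi_2$ norms at most the positive constants $\sigma_\eps$, $\sigma_{\max}$ and $K_y$, respectively.
\end{itemize}
\end{assumption}

\begin{assumption}[Factors and scaling]\label{as:fac}\leavevmode
\begin{itemize}
\item[(i)] (Rank): $[O,U_{aug}]$ and every $[O_i,F_i]$ have full column rank.
\item[(ii)] (Size): $(\E\|u_i\|_2^2)^{1/2}$, $(\E\|f_{ic}\|_2^2)^{1/2}$, $\max_{k\in[p]}\|\xi_k\|_2$ and $\|\beta_u\|_2$ are at most a constant $K$.
\item[(iii)] (Signal): For sufficiently large constants $c_S,C_F\ge1$ and all $i\in[N]$,
\begin{align*}
\sigma_{m+r}\big((I-P_O)U_{aug}\Xi\big)&\ge c_S(\sqrt N+\sqrt p)\max\{1,1/\eta\},\\
\sigma_r\big((I-P_{O_i})F_iA^\top\big)&\ge C_F(\sqrt{n_i}+\sqrt p)\max\{1,1/(n_{\min}\eta)\}.
\end{align*}
\item[(iv)] (Scaling): $n_{\min}>d_c$, and $\eta\to0$ and $n_{\min}\to\infty$ as $N\to\infty$.
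\end{itemize}
\end{assumption}

These conditions follow from Assumptions~1--5 of Park and Li under two conventions. Their independence statements are read jointly, as usual. The fixed-dimensional coefficient $\beta_u$ is treated as bounded. This is implicit in their outcome theorem, where the estimator depends on $\beta_u$ but the displayed bound does not, and it plays no role for the network.

The \emph{model constants} are $\sigma_\eps,\sigma_{\max},K_y,K$ and the numbers of covariates and factors. The required size of $c_S$ and $C_F$ depends only on them. So does the generic constant $C$, whereas $C_\alpha$ may also depend on a confidence exponent $\alpha$. Neither depends on $c_S$ or $C_F$.

\subsection{One perturbation bound for both scales}

The SVA steps of Park and Li compute $\hat U=\mathrm{SVD}_{m+r}((I-P_O)\bar X)$ and $\hat F_i=\mathrm{SVD}_r((I-P_{O_i})X^{(i)})$. The estimated and oracle residual projections are
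\[
\hat Q=I-P_{[O,\hat U]},\quad Q=I-P_{[O,U_{aug}]},\qquad
\hat Q_i=I-P_{[O_i,\hat F_i]},\quad Q_i=I-P_{[O_i,F_i]}.
\]
The next lemma, stated for generic matrices, covers both pairs.

\begin{lem}[Residuals after SVA]\label{lem:sva}
Let $X=OD+FL+W$, where $[O,F]$ has full column rank, $F$ has $d$ columns and $L$ is nonrandom. Suppose that $\Phi=(I-P_O)FL$ satisfies $\sigma_d(\Phi)\ge g$ almost surely, for a number $g>0$. Put $\hat F=\mathrm{SVD}_d((I-P_O)X)$, $\hat Q=I-P_{[O,\hat F]}$, $Q=I-P_{[O,F]}$ and $\omega=2\|W\|_2/g$. Then
\[
\|\hat Q-Q\|_2\le\omega,\qquad\|\hat QF\|_2\le\omega\,\E\|F\|_2.
\]
\end{lem}

At the subject scale, $(F,L,W)=(U_{aug},\Xi,T+\bar\Delta)$ and the number of rows is $n=N$. At the cell scale, $(F,L,W)=(F_i,A^\top,\Delta_i)$ and $n=n_i$. In both cases $g$ is given by Assumption~\ref{as:fac}(iii), and bounding the spectral norm by the Frobenius norm gives $\E\|F\|_2\le K\sqrt{2n}$. If $x\in\mathrm{col}(O)+F\xi+w$ with $\|\xi\|_2\le K$, then $\hat Qx=\hat QF\xi+\hat Qw$. Hence, at either scale,
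\begin{equation}\label{eq:col}
\|\hat Qx\|_2\le C\sqrt n\,\omega+\|w\|_2,\qquad
\|\hat Qx-Qw\|_2\le\omega\big(C\sqrt n+\|w\|_2\big).
\end{equation}

\subsection{Cell-scale variance estimates}

With $x_k^{(i)}$ the $k$th column of $X^{(i)}$, the technical variance is estimated by $\hat\sigma_{ik}^2=\|\hat Q_ix_k^{(i)}\|_2^2/(n_i-d_c)$.

\begin{lem}[Size and bias of a variance estimate]\label{lem:var}
Under Assumptions~\ref{as:err} and \ref{as:fac}, conditionally on $\F$,
\[
\|\hat\sigma_{ik}^2\|_{\psi_1}\le C,\qquad
\big|\E(\hat\sigma_{ik}^2\mid\F)-\sigma_{ik}^2\big|\le Cn_{\min}\eta/C_F.
\]
\end{lem}

Nothing else about the cell-scale SVA is used. In particular, we take no union bound over subjects.

\section{EIV correction and estimation error}\label{sec:eiv}

\subsection{Corrected moments}

For $k\in[p]$ and $0\le l\le p$, define the corrected moments and their clean counterparts by
\[
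\hat S_{kl}=\frac1N\bar x_k^\top\hat Q\bar x_l-\frac{\mathbf 1\{k=l\}}N\sum_{i=1}^N\frac{\hat\sigma_{ik}^2}{n_i},
\qquad G_{kl}=\frac1Nt_k^\top t_l.
\]

\begin{prop}[Reduction to the clean regressions]\label{prop:gram}
Let Assumptions~\ref{as:err} and \ref{as:fac} hold. For every $\alpha>0$ and all sufficiently large $N$, with probability at least $1-Cp^{-\alpha}$,
\[
|\hat S_{kl}-G_{kl}|\le\sigma_\eps^2\eta,\qquad|\hat S_{k0}-G_{k0}|\le\kappa_0\sigma_\eps^2\eta\qquad(k,l\in[p]).
\]
\end{prop}

\subsection{Corrected sparse regressions}

For $0\le j\le p$, let $\hat S_j$ and $G_j$ be the $anc(j)\times anc(j)$ blocks of $\hat S$ and $G$, and let $\hat a_j=(\hat S_{kj})_{k\in anc(j)}$. The network and outcome estimators of Park and Li are
\begin{equation}\label{eq:est}
\tilde S_j\in\arg\min_{S\succeq0}\|S-\hat S_j\|_{\max},\qquad
\hat\beta_j\in\arg\min_b\Big\{\frac12b^\top\tilde S_jb-\hat a_j^\top b+\lambda_j\|b\|_1\Big\}.
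\end{equation}
We analyze them through a deterministic lemma, in which the matrix error $\zeta$ need not be small relative to $\phi/s$.

\begin{lem}[Lasso bound without eigenvalue transfer]\label{lem:lasso}
Let $\beta$ have support $J$ of size $s\ge1$. Let $S\succeq0$ and $\|S-\Sigma\|_{\max}\le\zeta$, where, for some $\phi>0$, $h^\top\Sigma h\ge\phi\|h\|_2^2$ whenever $\|h_{J^c}\|_1\le3\|h_J\|_1$. Suppose that a vector $a$ and numbers $\lambda>0$, $\tau\ge0$ satisfy
\begin{equation}\label{eq:score}
(a-S\beta)^\top h\le\frac\lambda4\|h\|_1+\tau\sqrt{h^\top Sh}\qquad\text{for all }h.
\end{equation}
Then $f(b)=\frac12b^\top Sb-a^\top b+\lambda\|b\|_1$ attains its minimum, and every minimizer $\hat\beta$ satisfies
\[
\|\hat\beta-\beta\|_2\le\rho\sqrt s,\qquad\|\hat\beta-\beta\|_1\le4\rho s,\qquad
\rho=\max\Big\{\frac{8\lambda+16\zeta\|\beta\|_1}\phi,\ \frac{4\tau^2}\lambda\Big\}.
\]
\end{lem}

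Park and Li fix the tuning constant before the confidence exponent $\alpha$. The term with $\tau$ and the next lemma serve only to respect this order, by moving the dependence on $\alpha$ from $\lambda$ to $\tau$.

\begin{lem}[Splitting the noise]\label{lem:split}
Let $t_k$ range over at most $p$ fixed vectors in $\R^N$, and let $e\in\R^N$ have independent centered entries of $\psi_2$ norm at most $\nu$. Put $b=4C_0\nu\sqrt{\log p}$. For each integer $q\ge1$, with probability at least $1-2p^{-q}$, one can write $e=e'+e''$ with
\[
|t_k^\top e'|\le b\|t_k\|_2\quad\text{for all }k,\qquad\|e''\|_2\le b\sqrt q.
\]
\end{lem}

\subsection{Error bounds for the corrected estimators}

Put $X^*=\bar X-\bar\Delta$ and $\Sigma^*=N^{-1}\E(X^{*\top}QX^*)$, and let $\Sigma_j^*$ be the $anc(j)\times anc(j)$ block of $\Sigma^*$. The last condition is Assumption~4(i) of Park and Li, whose definition of $\phi_j$ presupposes a nonempty support.

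\begin{assumption}[Compatibility]\label{as:re}
For each regression $j$, the support $J$ of $\beta_j$ is nonempty and
\[
\phi_j=\min\big\{h^\top\Sigma_j^*h/\|h\|_2^2:\ h\ne0,\ \|h_{J^c}\|_1\le3\|h_J\|_1\big\}>0.
\]
\end{assumption}

Write $\sigma_{n_{\min}}=\sigma_\eps+\sigma_{\max}/\sqrt{n_{\min}}$, and fix any $C_\lambda\ge12+48C_0$.

\begin{thm}[Error of the DAG estimator]\label{thm:dag}
Let Assumptions~\ref{as:err}--\ref{as:re} hold. For every $\alpha>0$ there are a constant $C'$, independent of $N$, and an event of probability at least $1-C'p^{-\alpha}$ on which the following is true. For all $j\in[p]$, all $\lambda_j\ge C_\lambda\sigma_{n_{\min}}^2\kappa_j\sqrt{\log p/N}$ and all choices of minimizers in \eqref{eq:est},
\[
\|\hat\beta_j-\beta_j\|_2\le\frac{C'\lambda_j\sqrt{s_j}}{\phi_j},\qquad
\|\hat\beta_j-\beta_j\|_1\le\frac{C'\lambda_js_j}{\phi_j}.
\]
\end{thm}

\begin{thm}[Error of the outcome estimator]\label{thm:out}
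On the same event, for all $\lambda_0\ge C_\lambda(\sigma_{n_{\min}}+K_y)^2\kappa_0\sqrt{\log p/N}$ and all choices of minimizers,
\[
\|\hat\beta_0-\beta_m\|_2\le\frac{C'\lambda_0\sqrt{s_0}}{\phi_0},\qquad
\|\hat\beta_0-\beta_m\|_1\le\frac{C'\lambda_0s_0}{\phi_0}.
\]
\end{thm}

Replacing $\lambda_j$ and $s_j$ by their maxima, and $\phi_j$ by its minimum, turns Theorem~\ref{thm:dag} into Theorem~4 of Park and Li. Theorem~\ref{thm:out} is their Theorem~5. Their failure probability has an additional term $Ce^{-c(N\wedge p)}$, which is not needed. The $\phi_j$ may tend to zero at any rate.

\section{Discussion}\label{sec:disc}

The proof becomes shorter still if $C_\lambda$ may depend on $\alpha$ and the model constants. Then \eqref{eq:bern} bounds $\|T_{anc(j)}^\top\eps_j\|_{\max}$ directly, so one takes $\tau=0$ and omits Lemma~\ref{lem:split}. The right side of \eqref{eq:total} need only be at most $C_\alpha\eta$, so $n_{\min}\to\infty$ can be dropped as well.

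The argument also accommodates two variations of the setting. If the rank and signal conditions hold only on an event $\Omega\in\F$ of probability at least $1/2$, one conditions on $\Omega$. This preserves the law of the errors and at most doubles the second moments of the factors, so the conclusions hold with $\Pr(\Omega^c)$ added to the failure probability. Next, $anc(j)$ may be any fixed set that contains the parents of $j$ and excludes $j$ and its descendants. If such a regression has $\beta_j=0$, then $\phi_j$ is undefined, but only the first case in the proof of Lemma~\ref{lem:lasso} can occur. This gives $\|\hat\beta_j\|_1\le C_\alpha\lambda_j/\sigma_\eps^2$, and $\hat\beta_j=0$ in the version with $\tau=0$.

We have kept the signal-strength conditions of Park and Li and have not examined whether they are sharp. The numbers of factors are taken as known. Their corollary on total causal effects uses an additional assumption and is not treated here.

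\section*{Supplementary Materials}

\subsection*{S1\quad Proof of Lemma~\ref{lem:sva}}

Let $R=(I-P_O)X$ and $\hat P=P_{\hat F}$. The matrix $\Phi$ has rank $d$, and $\|R-\Phi\|_2\le\|W\|_2$. By Weyl's inequality,
\[
\|\hat Q\Phi\|_2\le\|(I-\hat P)\Phi\|_2\le\sigma_{d+1}(R)+\|W\|_2\le2\|W\|_2=\omega g.
\]
The first claim is trivial if $\omega\ge1$. Otherwise $\sigma_d(R)\ge g-\|W\|_2>0$, so the columns of $\hat F$ lie in $\mathrm{col}(R)$ and are orthogonal to $O$. Then $\hat Q=I-P_O-\hat P$ and $Q=I-P_O-P_\Phi$, whence
\[
\|\hat Q-Q\|_2=\|(I-\hat P)P_\Phi\|_2=\|(I-\hat P)\Phi\Phi^+\|_2\le\omega.
\]
For the second claim, take expectations in $g\le\sigma_d(\Phi)\le\|F\|_2\,\sigma_d(L)$. Since $L$ is nonrandom, this shows that it has full row rank and $\|L^+\|_2\le\E\|F\|_2/g$. Now use $\hat QF=\hat Q\Phi L^+$. \qed

\subsection*{S2\quad Proof of Lemma~\ref{lem:var}}

Condition on $\F$. Let $\delta$ be the $k$th column of $\Delta_i$, and put $a=\|\hat Q_ix_k^{(i)}\|_2$, $b=\|Q_i\delta\|_2$ and $\theta=\min\{1,n_{\min}\eta\}/C_F\le1$. By \eqref{eq:net}, the cell-scale variables $\omega$ and $\|\delta\|_2$ have $\psi_2$ norms at most $C\theta$ and $C\sqrt{n_i}$. By the first part of \eqref{eq:col} and $b\le\|\delta\|_2$, both $a$ and $b$ have $\psi_2$ norm at most $C\sqrt{n_i}$. In particular, $\|a^2\|_{\psi_1}\le Cn_i$. The second part of \eqref{eq:col} and H\"older's inequality give
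\[
\E|a^2-b^2|\le\E\big[\omega\,(C\sqrt{n_i}+\|\delta\|_2)(a+b)\big]\le C\theta n_i.
\]
Also $\E b^2=\sigma_{ik}^2\operatorname{tr}Q_i=(n_i-d_c)\sigma_{ik}^2$. Both claims follow on dividing by $n_i-d_c\ge n_i/(d_c+1)$. \qed

\subsection*{S3\quad Proof of Proposition~\ref{prop:gram}}

Divide $\bar x_0,\xi_0,t_0$ and $w_0$ by $\kappa_0$. Then $\|\xi_l\|_2\le K$ and $\|t_{il}\|_{\psi_2}\le C$ for all $0\le l\le p$, and it suffices to prove the first bound with $l=0$ allowed. Condition on $\F$. We apply \eqref{eq:net} and \eqref{eq:bern} a total of $O(p^2)$ times with $\gamma=(\alpha+2)\log p$, which is at most $N$ for large $N$. The total failure probability is at most $Cp^{-\alpha}$.

As averages of independent centered vectors, the rows of $\bar\Delta$ have $\psi_2$ norm at most $C/\sqrt{n_{\min}}$. The rank of $I-Q$ is fixed. Thus \eqref{eq:net} gives, for all $l$,
\[
\|T+\bar\Delta\|_2\le C(\sqrt N+\sqrt p),\qquad\|w_l\|_2\le C\sqrt N,\qquad\|(I-Q)w_l\|_2\le C_\alpha\sqrt{\log p}.
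\]
Hence $\omega\le C\eta/c_S$ at the subject scale, and $\|\hat Q\bar x_l-Qw_l\|_2\le C\sqrt N\eta/c_S$ by \eqref{eq:col}. Since $\bar x_k^\top\hat Q\bar x_l=\langle\hat Q\bar x_k,\hat Q\bar x_l\rangle$, the Cauchy--Schwarz inequality yields
\[
\frac{|\bar x_k^\top\hat Q\bar x_l-w_k^\top w_l|}N
\le\frac{|\bar x_k^\top\hat Q\bar x_l-w_k^\top Qw_l|}N+\frac{|w_k^\top(I-Q)w_l|}N
\le\frac{C\eta}{c_S}+C_\alpha\eta^2.
\]
What remains of $\hat S_{kl}-G_{kl}$ is the average over $i$ of
\[
Y_i=t_{ik}\bar\delta_{il}+\bar\delta_{ik}t_{il}+\bar\delta_{ik}\bar\delta_{il}-\mathbf 1\{k=l\}\,\hat\sigma_{ik}^2/n_i.
\]
Given $\F$, each $Y_i$ depends only on the errors of subject $i$, so the $Y_i$ are independent. By Lemma~\ref{lem:var},
\[
\|Y_i\|_{\psi_1}\le\frac C{\sqrt{n_{\min}}},\qquad
|\E Y_i|=\mathbf 1\{k=l\}\frac{|\sigma_{ik}^2-\E\hat\sigma_{ik}^2|}{n_i}\le\frac{C\eta}{C_F}.
\]
Applying \eqref{eq:bern}, we obtain
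\begin{equation}\label{eq:total}
|\hat S_{kl}-G_{kl}|\le\eta\Big\{\frac C{c_S}+\frac C{C_F}+C_\alpha\big(\eta+n_{\min}^{-1/2}\big)\Big\}.
\end{equation}
The expression in braces is at most $\sigma_\eps^2$ if $c_S,C_F\ge4C/\sigma_\eps^2$ and $N$ is large. \qed

\subsection*{S4\quad Proof of Lemma~\ref{lem:lasso}}

For any $h$, put $H=\min\{\|h_J\|_1,\|\beta\|_1\}$. The triangle inequality gives $\|\beta+h\|_1-\|\beta\|_1\ge\|h\|_1-2H$, whichever term attains the minimum. Combining this with \eqref{eq:score} and $\tau\sqrt x\le\tau^2+x/4$, we find
\[
4\{f(\beta+h)-f(\beta)\}\ge h^\top Sh+3\lambda\|h\|_1-8\lambda H-4\tau^2.
\]
The right side tends to infinity with $\|h\|_1$, so a minimizer exists. At $h=\hat\beta-\beta$ the left side is nonpositive. If $\lambda\|h\|_1\le4\tau^2$, then $\|h\|_2\le\|h\|_1\le\rho$ and we are done. Otherwise
\[
h^\top Sh+2\lambda\|h\|_1\le8\lambda H.
\]
In particular $\|h\|_1\le4H\le4\|h_J\|_1$, so $h$ lies in the cone, and
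\[
\phi\|h\|_2^2\le h^\top Sh+\zeta\|h\|_1^2\le(8\lambda+16\zeta H)H\le\big(8\lambda+16\zeta\|\beta\|_1\big)\sqrt s\,\|h\|_2.
\]
Thus $\|h\|_2\le\rho\sqrt s$, and $\|h\|_1\le4\sqrt s\,\|h\|_2\le4\rho s$. \qed

\subsection*{S5\quad Proof of Lemma~\ref{lem:split}}

Let $P_J$ project onto the span of $\{t_k:k\in J\}$. There are at most $p^q$ nonempty sets $J$ with $|J|\le q$. By \eqref{eq:net} with $\gamma=2q\log p$, all of them satisfy $\|P_Je\|_2^2\le qb^2$ with probability at least $1-2p^{-q}$.

On this event, start from $J=\emptyset$. As long as some $k$ has $|t_k^\top(I-P_J)e|>b\|t_k\|_2$, add one such $k$ to $J$. Each step increases $\|P_Je\|_2^2$ by
\[
\frac{\{t_k^\top(I-P_J)e\}^2}{\|(I-P_J)t_k\|_2^2}>b^2,
\]
so the procedure stops after fewer than $q$ steps. Take $e'=(I-P_J)e$ and $e''=P_Je$. \qed

\subsection*{S6\quad Proof of Theorems~\ref{thm:dag} and \ref{thm:out}}

We may take $N$ large, since the finitely many other values are covered by enlarging $C'$ until $C'p^{-\alpha}\ge1$. Put $\nu_j=\sigma_\eps\kappa_j$ for $j\in[p]$ and $\nu_0=(\sigma_\eps+K_y)\kappa_0$. By Assumption~\ref{as:err} and \eqref{eq:decomp}, the entries of $\eps_j$ have $\psi_2$ norm at most $\nu_j$. In both theorems,
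\begin{equation}\label{eq:lam}
\sigma_\eps\kappa_j\le\nu_j,\qquad\lambda_j\ge C_\lambda\sigma_\eps\nu_j\eta.
\end{equation}
Let $\Sigma$ be the common covariance matrix of the rows of $T$, with blocks $\Sigma_j$. Since $QX^*=QT$ and $Q$ is independent of $T$, we have $\Sigma^*=N^{-1}\E(\operatorname{tr}Q)\,\Sigma\preceq\Sigma$. So $\Sigma_j$ satisfies the cone condition of Lemma~\ref{lem:lasso} with constant $\phi_j$. Testing a coordinate vector in the support of $\beta_j$ shows that $\phi_j\le\sigma_\eps^2$.

\medskip\noindent\emph{The event.} By \eqref{eq:bern}, with probability at least $1-2p^{-\alpha}$, we have $|G_{kl}-\Sigma_{kl}|\le C_\alpha\sigma_\eps^2\eta$ for all $k,l\in[p]$. For large $N$ this implies $\|t_k\|_2\le2\sigma_\eps\sqrt N$.

Each $t_k$ is a linear combination of the errors of $k$ and its ancestors, so $T_{anc(j)}$ is independent of $\eps_j$. For each $j$, condition on $T_{anc(j)}$ and apply Lemma~\ref{lem:split} to its columns and $\eps_j$, with $q=\lceil\alpha\rceil+1$. All these events and that of Proposition~\ref{prop:gram} hold together with probability at least $1-Cp^{-\alpha}$. None involves the tuning parameters. We work on their intersection.

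\medskip\noindent\emph{Condition \eqref{eq:score}.} The matrix $G_j\succeq0$ is feasible in the projection defining $\tilde S_j$. Therefore
\begin{equation}\label{eq:proj}
\|\tilde S_j-G_j\|_{\max}\le2\|\hat S_j-G_j\|_{\max}\le2\sigma_\eps^2\eta.
\end{equation}
By \eqref{eq:decomp}, $(G_{kj})_{k\in anc(j)}=G_j\beta_j+T_{anc(j)}^\top\eps_j/N$. Proposition~\ref{prop:gram} and \eqref{eq:proj} then give
\[
\big\|\hat a_j-\tilde S_j\beta_j-T_{anc(j)}^\top\eps_j/N\big\|_{\max}\le3\kappa_j\sigma_\eps^2\eta\le3\sigma_\eps\nu_j\eta.
\]
Split $\eps_j=e'+e''$ as in Lemma~\ref{lem:split}, and put $\tau=4C_0\sqrt q\,\nu_j\eta$. For every $h$,
\[
\eps_j^\top T_{anc(j)}h/N\le8C_0\sigma_\eps\nu_j\eta\,\|h\|_1+\tau\sqrt{h^\top G_jh}.
\]
By \eqref{eq:proj}, $(h^\top G_jh)^{1/2}\le(h^\top\tilde S_jh)^{1/2}+\sigma_\eps\sqrt{2\eta}\,\|h\|_1$. Once $2q\eta\le1$, these bounds combine to give
\[
(\hat a_j-\tilde S_j\beta_j)^\top h\le(3+12C_0)\,\sigma_\eps\nu_j\eta\,\|h\|_1+\tau\sqrt{h^\top\tilde S_jh}.
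\]
By \eqref{eq:lam} and the choice of $C_\lambda$, the coefficient of $\|h\|_1$ is at most $\lambda_j/4$.

\medskip\noindent\emph{Conclusion.} Lemma~\ref{lem:lasso} applies to $\tilde S_j$ and $\Sigma_j$ with $\zeta=C_\alpha\sigma_\eps^2\eta$. By \eqref{eq:lam},
\[
\zeta\|\beta_j\|_1\le C_\alpha\lambda_j,\qquad
\tau^2/\lambda_j\le C_\alpha\lambda_j/\sigma_\eps^2\le C_\alpha\lambda_j/\phi_j.
\]
Hence $\rho\le C_\alpha\lambda_j/\phi_j$. This proves Theorem~\ref{thm:dag} for $j\in[p]$ and Theorem~\ref{thm:out} for $j=0$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bellec, P.~C., Lecu\'e, G. and Tsybakov, A.~B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics} 46, 3603--3642.

Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

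Dalalyan, A.~S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. \emph{Bernoulli} 23, 552--581.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. \emph{Annals of Statistics} 45, 2400--2426.

Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. \emph{Journal of Econometrics} 216, 71--85.

Golub, G.~H. and Van Loan, C.~F. (2013). \emph{Matrix Computations}, 4th ed. Johns Hopkins University Press.

Loh, P.-L. and Wainwright, M.~J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics} 40, 1637--1664.

Loh, P.-L. and Wainwright, M.~J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{Journal of Machine Learning Research} 16, 559--616.

Massart, P. and Meynet, C. (2011). The Lasso as an $\ell_1$-ball model selection procedure. \emph{Electronic Journal of Statistics} 5, 669--687. See also arXiv:1007.4791.

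Park, K. and Li, H. (2026). Causal path analysis from perturbational and population-scale single-cell data with multiscale confounding and measurement error. arXiv:2609.16510.

Rosenbaum, M. and Tsybakov, A.~B. (2013). Improved matrix uncertainty selector. \emph{IMS Collections} 9, 276--290.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 99--111.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

\endgroup
\end{document}
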